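# On the Uncomputability of the Second-Order Term in Joint Source-Channel Coding with Hierarchical Sources and an Input Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In joint source-channel coding with hierarchical sources, the encoder sees an observable source and the decoder must also reconstruct a hidden one. This paper shows that no algorithm computes the second-order term of this problem. The systems considered are point-to-point and memoryless, with finite alphabets of unrestricted size, rational parameters, and one cost constraint on every codeword. From any Turing machine we construct such a system, with an explicit Shannon limit and explicit dispersions. If the machine halts, the Gaussian approximation is asymptotically exact. Otherwise, every long code misses it by a margin computable from the machine. This uses the theorem of Bowen, Chapman, Lubotzky and Vidick on subgroup tests. A classical tiling theorem already suffices to show that exactness of the Gaussian approximation is undecidable. The constraint on the observable source is slack in our systems, so the results also hold for indirect sources alone.

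## I. Introduction

The semantic source model of Liu *et al.* [1] consists of a hidden source $S$ and an observable source $X$. The encoder sees only $X$, and the decoder reconstructs both under separate distortion measures. Shao *et al.* [2] studied the transmission of $k$ such source letters in $n$ channel uses and sought computable tight bounds on the joint excess-distortion probability. Their converse leads to the Gaussian approximation
$$\epsilon\approx Q\left(\frac{nC-kR}{\sqrt{nV+k\tilde V}}\right),\tag{1}$$
where $V$ and $\tilde V$ are the channel and source dispersions. For general sources and channels, their achievability bound has a different form.

Under regularity conditions, (1) is exact to second order when there is no hidden source [3], [4], and when the channel is noiseless [5], [6]. It is therefore natural to expect that (1), or some computable correction of it, holds in general.

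In this paper we show that no such correction exists. To attain (1), a code must turn favorable channel noise into lower distortion, so that it can absorb unfavorable fluctuations of the hidden source. For suitable systems this forces the decoder to be a sparse circuit whose wiring solves a tiling problem.

### A. Main Contributions

1. We associate a rational memoryless system with every finite set of tiles, and prove a converse for arbitrary block codes. If the tiling problem is far from solvable, the excess-distortion probability exceeds (1) by a computable margin (Theorem 1).
2. If the tiling problem is solvable, a hybrid digital-analog code attains (1) (Theorem 2).
3. Consequently, it is undecidable whether (1) is exact. By the theorem of [16], [17], the second-order term cannot be computed to a prescribed accuracy. Even when (1) is exact, the blocklength at which it becomes accurate has no computable bound (Theorem 3).

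These are worst-case statements. The alphabets grow with the instance, the margin depends on the instance, and the construction uses a per-codeword cost constraint. The source and channel are specially matched. Nothing is claimed about generic pairs or about the Gaussian example of [2].

### B. Related Work

One-shot compression of hierarchical sources was studied in [6], [7]. Kochman, Ordentlich and Polyanskiy [8] related finite-blocklength distortion to the ability of one code to serve nearby channel realizations, and our converse starts from the same viewpoint. The coding scheme combines the matching principle of [9] with hybrid coding [10].

Uncomputability or undecidability is known for channels with memory [11], network coding [13] and Gaussian relay networks [14]. For the reliability function it has been studied with computable real numbers as inputs [12]. Here there is one encoder, one decoder and no memory, and the input is a finite list of rationals.

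Our proof uses Bourgain's junta theorem [18], [19]. Smoothing for a time of order $n^{-1/2}$ is an idea from [20]. Joint laws whose two conditionals are both exact products are known as harmoniums [21], and much of our converse is a robust version of their pairwise structure.

### C. Organization of the Paper

Section II gives the model and Section III the construction. Sections IV and V contain the converse and achievability bounds. Section VI proves uncomputability. The longer proofs are in the appendices.

## II. Problem Formulation and Important Notations

### A. Notations

Logarithms are natural, $[m]=\{1,\dots,m\}$, and $Q$ is the Gaussian tail function. For $z\in\{\pm1\}^n$, the vector $z^{(j)}$ is $z$ with coordinate $j$ flipped, and $\partial_jF=F|_{z_j=1}-F|_{z_j=-1}$. Hamming distance is $d_H$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the tile system defined below and are computable from it.

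### B. System Model

A *system* consists of the following rational data on finite alphabets: a source $P_{SX}$, distortion measures $\mathsf d_s,\mathsf d_x$, a level $\mathsf D_x$, a memoryless channel, an input cost with budget $\Gamma$, and an integer $\rho\ge1$.

The pairs $(S_i,X_i)$ are i.i.d. The encoder maps $X^k$ to a codeword of length $n=\rho k$ and total cost at most $n\Gamma$. The decoder outputs $(\hat S^k,\hat X^k)$. Let
$$\epsilon^*(k,\mathsf D_s)=\min\ \mathbb P\Big[\sum_i\mathsf d_s(S_i,\hat S_i)>k\mathsf D_s\ \text{ or }\ \sum_i\mathsf d_x(X_i,\hat X_i)>k\mathsf D_x\Big],$$
where the minimum is over codes. Randomization does not reduce it, so all codes are deterministic.

Let $C$ be the capacity at budget $\Gamma$, and let $R(\mathsf D_s,\mathsf D_x)$ be the minimum of $I(X;\hat S,\hat X)$ under the two mean distortion constraints. The Shannon limit $\mathsf D^*$ is the least $\mathsf D_s$ with $R\le\rho C$. The *second-order term* is
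$$\xi^*(\epsilon)=\limsup_{k\to\infty}\sqrt k\,\big(\min\{\mathsf D_s:\epsilon^*(k,\mathsf D_s)\le\epsilon\}-\mathsf D^*\big).$$

Let $\lambda=-\partial R/\partial\mathsf D_s$ at $\mathsf D^*$. Let $V$ be the conditional variance of the channel information density, and $\tilde V$ the variance of the tilted information of [5], [6]. A system is *regular* if these three numbers exist, are positive, and do not depend on the choice of optimizers. Then (1) predicts
$$\xi^*(\epsilon)=\sigma Q^{-1}(\epsilon),\qquad \sigma^2=(\rho V+\tilde V)/\lambda^2.\tag{2}$$

### C. Important Definitions

**Definition 1 (Tile system).** Fix $m\ge9$ divisible by 3. A *tile* $t$ has a class $c\in\{1,2,3\}$ and $m$ *ports*. Port $p$ carries an integer *mark* $\mathrm{mk}_t(p)\ge0$. For each class $c'\ne c$, the tile has a simple graph on its ports, whose edges are its $\{c,c'\}$-*links*. Ports with mark 0 are *blank* and have no links. A *tile system* is a finite set of tiles that contains the all-blank tile of each class.

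**Definition 2 (Placement).** A *placement* on a finite set $\Omega$ is a family of copies of tiles, each with an injection of its ports into $\Omega$, such that copies of the same class are disjoint. A point is *marked* if it carries a nonblank port. It is *sound* if:

- it carries one port of each class, all with the same mark; and
- for every $c\neq c'$, the $\{c,c'\}$-links of its class-$c$ copy and of its class-$c'$ copy join it to the same points.

A placement is *perfect* if all points are sound. The tile system is *solvable* if some perfect placement has a marked point. For $\gamma\in(0,1]$, it is *$\gamma$-far* if every placement has at least $\gamma$ times as many unsound points as marked points.

A solvable system has a perfect placement in which exactly a fraction $1/m$ of the points are marked. Indeed, if $N$ points are marked, each class has at most $N$ nonblank copies. Keep these, add all-blank copies until each class has $N$ copies, and place the blank ports on $N(m-1)$ new points.

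## III. The System Associated with a Tile System

Put $\rho=m/3$, so that $km=3n$.

**1) Energies.** Let $B=40m$ and $(\omega_1,\omega_2,\omega_3)=(1,3,-4)$. Let $(w_{12},w_{13},w_{23})=(1,3,9)$ and $w_{c'c}=-w_{cc'}$. For a tile $t$ of class $c$ and $b\in\{\pm1\}^m$, set
$$H_t(b)=\omega_c\sum_pB^{1+\mathrm{mk}_t(p)}b_p+\sum_{c'\ne c}w_{cc'}\sum_{\{c,c'\}\text{-links }\{p,p'\}}b_pb_{p'}.$$
In a perfect placement with copies $t_i$, all terms cancel:
$$\sum_iH_{t_i}(z|_i)=0\qquad(z\in\{\pm1\}^\Omega).\tag{3}$$
Here $z|_i$ is the restriction of $z$ to the ports of copy $i$.

**2) Budget.** Take an integer $L>3\max|H_t|$. Put $\lambda=\log(1+1/L)$ and $\alpha=L\lambda\in[\log2,1]$. For $h\in\mathbb Z^3$ with $h_1+h_2+h_3=0$, define
$$\Gamma(h)=\frac14+\frac14\sum_{c<c'}\frac{(\cosh2\alpha-e^{\lambda h_c})(\cosh2\alpha-e^{\lambda h_{c'}})}{\sinh^22\alpha}.$$
For $|h_c|\le2\max|H_t|$, Taylor expansion gives
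$$\Gamma(h)=\Gamma(0)-c_\alpha\|h\|^2L^{-2}+O(L^{-3}),\qquad c_\alpha=\frac{2\cosh2\alpha-1}{8\sinh^22\alpha}.$$
Choose the rational budget $\Gamma=\Gamma(0)-c_\alpha(104B^2+1)L^{-2}$.

Flipping a point of a perfect placement changes its three energies by such a triple $h$. At a blank point, $h=\pm2B\omega$ and $\|h\|^2=104B^2$. At a marked point, $\|h\|^2\ge26B^4$. Hence, for large $L$, we have $0<\Gamma<1$ and the following property.

**(P1)** $\Gamma(\pm2B\omega)>\Gamma$. In a perfect placement with marked fraction $1/m$, the average of $\Gamma(h)$ over the points is less than $\Gamma$, for every $z$.

**3) Channel.** The input is $(u,a)\in[M]\times\{\pm1,\pm3\}$, with cost $\mathbf 1\{|a|=3\}$. The output is $(u,z)$, where $z\in\{\pm1\}$ has law
$$W_a(z)=\frac{e^{\alpha az}}{2\cosh\alpha a}.$$
The integer $M\ge2$ is chosen below. Let $C_{|a|}$ and $V_{|a|}$ be the mean and variance of $\log2W_a$ under $W_a$. By symmetry, and since $C_3>C_1$,
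$$C=\log M+(1-\Gamma)C_1+\Gamma C_3,\qquad V=(1-\Gamma)V_1+\Gamma V_3.$$

**4) Source.** For large $L$, each tile has a positive rational law $\pi_t$ on $\{\pm1\}^m$ and a rational $\Xi_t>0$ with
$$\sum_\varphi\pi_t(\varphi)e^{\alpha\langle\varphi,b\rangle}=\Xi_te^{\lambda H_t(b)}\quad\text{for all }b.$$
Indeed, the matrix $(e^{\alpha\langle\varphi,b\rangle})$ has a uniformly bounded inverse and maps constants to constants, while $e^{\lambda H_t}\to1$. Fix $L$ large enough for this and for (P1).

Take integers $K_0,K_1$ with $\lambda K_r>\max_t|\log\Xi_t|$. For each $(t,r)$ there is a positive rational law of a sign $\psi$ with $\mathbb Ee^{\lambda K_r\psi}=1/\Xi_t$. Let $X$ be uniform on $\mathbb Z_q$. Choose *feature maps* $(\varphi_{t,r},\psi_{t,r}):\mathbb Z_q\to\{\pm1\}^{m+1}$ under which $X$ has the product of these two laws.

A *frame* is a triple $\tau=(t,r,s)$ with $s\in\mathbb Z_q$. Its features are $\varphi_\tau(x)=\varphi_{t,r}(x+s)$ and $\psi_\tau(x)=\psi_{t,r}(x+s)$. We require:

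**(P2)** For $\tau\ne\tau'$, the map $(\varphi_\tau,\psi_\tau,\varphi_{\tau'},\psi_{\tau'})$ is onto.

Such maps exist when $q$ is a large multiple of all denominators. If their values are drawn independently, the frequencies are exact with probability $q^{-O(1)}$, while (P2) fails with probability $O(q^2)e^{-\Omega(q)}$.

A reconstruction letter is a pair $\ell=(\tau,b)$ with $b\in\{\pm1\}^m$. Define
$$\Lambda(x,\ell)=L\langle\varphi_\tau(x),b\rangle-H_t(b)+K_r\psi_\tau(x)\in\mathbb Z,\qquad P_\ell(x)=q^{-1}e^{\lambda\Lambda(x,\ell)}.$$
Each $P_\ell$ is a positive probability law, and by (P2) these laws are distinct. The divergence of $P_\ell$ from the uniform law does not depend on $q$, and it tends to infinity with $K_r$. We choose $K_0$, then $M$, then $K_1$, and finally $q$, so that:

**(P3)** This divergence is below $\rho C$ whenever $r=0$, and above $\rho C$ whenever $r=1$.

The hidden source is $S=(X,N)$, where $N\in\{0,1\}$ is an independent fair bit. Put
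$$\mathsf d_s((x,N),\ell)=\max\Lambda-\Lambda(x,\ell)+N.$$
Let $\mathsf d_x$ be Hamming distortion and $\mathsf D_x=1$. All data are rational and can be found by finite search.

**5) Single-letter quantities.** Every test channel satisfies $I(X;\hat S)\ge\lambda\mathbb E\Lambda(X,\hat S)$, with equality exactly when its backward channel is $P_\ell$. Any law of $\ell$ with an independent uniform shift $s$ is compatible with uniform $X$. By (P3), therefore,
$$R=\lambda(\max\Lambda+\tfrac12-\mathsf D_s)$$
in a neighborhood of $\mathsf D^*$. The tilted information is $\lambda N$ plus a constant. Thus the system is regular, with slope $\lambda$ and $\sigma^2=\rho V/\lambda^2+1/4$.

We record one more identity. Flipping $b_p$ changes $H_t$ by some $h$. Since both resulting laws sum to one,
$$\mathbb E_{P_\ell}e^{-2\alpha b_p\varphi_{\tau,p}}=e^{\lambda h},\quad\text{that is,}\quad \mathbb E_{P_\ell}[b_p\varphi_{\tau,p}]=\frac{\cosh2\alpha-e^{\lambda h}}{\sinh2\alpha}.\tag{4}$$
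So $\Gamma(h)$ is the probability that the three independent features at a point agree.

## IV. Converse Bound

**Theorem 1.** The system of Section III satisfies, for every real $\xi$,
$$\liminf_{k\to\infty}\epsilon^*(k,\mathsf D^*+\xi/\sqrt k)\ge Q(\xi/\sigma).$$
If the tile system is $\gamma$-far, then for every $\xi_0$ there are $\eta\in(0,1)$ and $k_0$ such that
$$\epsilon^*(k,\mathsf D^*+\xi/\sqrt k)\ge Q(\xi/\sigma)+\eta\qquad(k\ge k_0,\ |\xi|\le\xi_0).$$
For rational $\gamma$ and $\xi_0$, both $\eta$ and $k_0$ are computable from $\gamma$, $\xi_0$ and the tile system.

The proof is in Appendix A. It shows that, in a code close to (1), most reconstruction letters essentially copy $m$ channel output bits into their ports. The channel output must also look uniform, which forces the cancellation (3) at most points. The budget excludes the trivial solution made of blank tiles.

## V. Achievability Bound and Coding Scheme

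Throughout this section the tile system is solvable.

### A. Achievable Coding Scheme

**1) Blocks.** Take a perfect placement with $\bar k$ copies, hence $\rho\bar k$ points, and fix $r\in\{0,1\}$. Draw $z$ uniformly and then draw independent $x_i\sim P_{\ell_i}$, where $\ell_i=((t_i,r,0),z|_i)$. Let $\pi$ be the law of $x$, and let $a_j(x)\in\{\pm1,\pm3\}$ be the sum of the three features at point $j$.

By (3), the joint probability is a function of $x$ times $\exp(\alpha\sum_ja_j(x)z_j)$. It therefore equals $\pi(x)\prod_jW_{a_j(x)}(z_j)$, and
$$\sum_i\lambda\Lambda(x_i,\ell_i)=\log\big(q^{\bar k}\pi(x)\big)+\sum_j\log2W_{a_j(x)}(z_j).\tag{5}$$

We use four kinds of blocks: the all-blank placement and a placement with marked fraction $1/m$, each with $r=0$ or $r=1$. By (4) and (P1), the two placements can be mixed to give mean cost $\Gamma$. The cost does not depend on $r$. By (P3), the values of $r$ can then be mixed so that the left side of (5) has mean $C$ per channel use. The first term on the right then has mean $\log M$ per channel use.

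**2) Codebook.** Divide $k'=k-\log^2k+O(1)$ source positions into blocks in these proportions, with rounding error $O(1)$. Put $n'=\rho k'$. Let $T\subset\mathbb Z_q^{k'}$ consist of the sequences whose blocks of each kind have a fixed type within $O(1/k)$ of the corresponding $\pi$. Then
$$\log(q^{k'}/|T|)=n'\log M+O(\log k).$$
By random selection and a union bound, $O(k)\,q^{k'}/|T|$ translates of $T$ cover $\mathbb Z_q^{k'}$. For large $k$ this number is at most $M^n$.

**3) Encoder.** Choose a listed shift $s$ with $x+s\in T$ and send its index in $u^n$. Send the amplitudes $a_j(x+s)$ block by block, and amplitude 1 in the unused positions. The cost is $n'\Gamma+O(1)\le n\Gamma$.

**4) Decoder.** Output $((t_i,r,s_i),z|_i)$ in the blocks, and anything elsewhere.

### B. Achievability Bound

**Theorem 2.** If the tile system is solvable, then for every real $\xi$,
$$\lim_{k\to\infty}\epsilon^*(k,\mathsf D^*+\xi/\sqrt k)=Q(\xi/\sigma).$$

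*Proof.* Put $\jmath=\lambda\sum_i\Lambda(X_i,\hat S_i)$. For any code, the excess-distortion event is
$$\sum_i(N_i-\tfrac12)>\xi\sqrt k+\frac{\jmath-nC}{\lambda}.\tag{6}$$
For the code above, (5) gives
$$\jmath=n'\log M+\sum_{j\le n'}\log2W_{a_j}(Z_j)+O(\log^2k).$$
Given $X^k$, the sum has bounded independent terms, mean $n'(C-\log M)+O(1)$ and variance $n'V+O(1)$. It is independent of the $N_i$. By the Berry–Esseen theorem, the probability of (6) tends to $Q(\xi/\sigma)$. Theorem 1 gives the matching lower bound. ∎

## VI. Uncomputability of the Second-Order Term

**Lemma 1.**

1. No algorithm distinguishes solvable tile systems from those that are $\gamma$-far for some $\gamma>0$.
2. From a Turing machine one can compute a tile system and a rational $\gamma>0$ such that the system is solvable if the machine halts, and $\gamma$-far otherwise.

The proof is in Appendix B. Part 1 rests on [15], and part 2 on [16], [17].

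**Theorem 3.** Fix a rational $\epsilon\in(0,1)$, and consider regular systems as in Section II-B.

1. No algorithm decides whether (2) holds.
2. No algorithm, given a system and a rational $\delta>0$, outputs $\xi^*(\epsilon)$ to within $\delta$.
3. There is no computable function $k_1$ of the system and $\delta$ with the following property: whenever $\epsilon^*(k,\mathsf D^*+\xi/\sqrt k)\to Q(\xi/\sigma)$ for all $\xi$, one has $\epsilon^*(k,\mathsf D^*)\le\frac12+\delta$ for all $k\ge k_1$.

*Proof.* For a solvable tile system, Theorem 2 gives (2). For a $\gamma$-far one, apply Theorem 1 with $\xi_0\ge\sigma(|Q^{-1}(\epsilon)|+1)$. Since $|Q'|<0.4$, the excess-distortion probability at $\xi=\sigma(Q^{-1}(\epsilon)+\eta)$ exceeds $\epsilon$ for all $k\ge k_0$. As $\sigma\ge\frac12$,
$$\xi^*(\epsilon)\ge\sigma Q^{-1}(\epsilon)+\eta/2.$$
Parts 1 and 2 now follow from the two parts of Lemma 1, because $\sigma$ is computable and, in part 2, so is $\eta$.

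For part 3, start from a machine and take $k$ at least $k_0$ and at least the value of $k_1$ at $\delta=\eta/2$. Choose a rational $\mathsf D$ between $\mathsf D^*$ and $\mathsf D^*+\sigma\eta/(2\sqrt k)$, and compute $\epsilon^*(k,\mathsf D)$ by exhaustive search. It is at most $\frac12+0.5\eta$ if the machine halts, and at least $\frac12+0.8\eta$ otherwise. This would decide halting. ∎

*Remark 1.* The same proof applies if $\xi^*$ is defined by a lower limit. It rules out every general formula for $\xi^*$ that can be evaluated to prescribed accuracy, including multi-letter formulas with a computable rate of convergence.

## VII. Conclusion

For finite-alphabet hierarchical sources and cost-constrained memoryless channels, the second-order term is uncomputable, even when every quantity in the Gaussian approximation is explicit. One hidden fair bit per source letter is enough. Computable bounds that are tight to second order must therefore be confined to restricted classes of systems. Our construction does not settle the cases of fixed alphabets or of channels without cost.

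## Appendix A: Proof of Theorem 1

Write $X$ for the source vector, $(U,A)$ for the codeword, $\mathsf O=(U,Z)$ for the output, and $g_i(\mathsf O)$ for the $i$th reconstruction letter. Let $\mu$ be the law of $(X,\mathsf O)$, and let $W_x$ be the product law of $Z$ given $X=x$. Define
$$\nu(x,o)=(2M)^{-n}\prod_iP_{g_i(o)}(x_i),\qquad \imath=n\log M+\sum_j\log2W_{A_j}(Z_j).$$
Then $\Delta:=\log(\mu/\nu)=\imath-\jmath$. A code is *$\kappa$-tight* if $\mathbb P[\Delta>\kappa\sqrt n]\le\kappa$.

Throughout, $\kappa\le\frac12$, and $k$ exceeds a threshold computable from the parameters already chosen. Every parameter choice below is effective.

### A. Reduction to Tight Codes

Put $\bar\imath=(\imath-nC)/(\lambda\sqrt k)$, and define $\bar\jmath$ likewise. By (6), the excess-distortion probability is $P_e=\mathbb EQ(2\xi+2\bar\jmath)+o(1)$.

Given $X=x$, the variable $\bar\imath$ has mean $-b_x$, where
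$$b_x=\frac{(C_3-C_1)(n\Gamma-\mathrm{cost}(x))}{\lambda\sqrt k}\ge0.$$
Its variance is bounded above and below, and equals $\rho V/\lambda^2+O(b_x/\sqrt k)$. The Berry–Esseen theorem gives
$$\mathbb E[Q(2\xi+2\bar\imath)\mid x]=Q((\xi-b_x)/\sigma)+o(1)$$
uniformly in $x$ and $|\xi|\le\xi_0$. (If $b_x>k^{1/4}$, both sides are $1-o(1)$.) Also $\mathbb P[\Delta<-\log k]\le1/k$. Hence
$$P_e-Q(\xi/\sigma)=\mathbb E\Big[Q\Big(\frac{\xi-b_X}\sigma\Big)-Q\Big(\frac\xi\sigma\Big)\Big]+\mathbb E\big[Q(2\xi+2\bar\jmath)-Q(2\xi+2\bar\imath)\big]^++o(1).$$
Both expectations are nonnegative, which proves the first claim.

Fix $\kappa$, and suppose $P_e<Q(\xi/\sigma)+\eta$. For small $\eta$, the first expectation forces $\mathbb P[b_X>1]\le\kappa/3$. Chebyshev's inequality then gives $\mathbb P[|\bar\imath|>T]\le2\kappa/3$ for some $T=T(\kappa)$. On $\{|\bar\imath|\le T,\ \Delta>\kappa\sqrt n\}$, the second integrand is bounded below in terms of $\kappa$ and $\xi_0$. So the code is $\kappa$-tight if $\eta$ is small enough.

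It remains to find $\kappa$ for which a $\gamma$-far system has no long $\kappa$-tight code. From now on the code is $\kappa$-tight. Since $|\Delta|=O(n)$,
$$\mathbb E\,D\Big(\mu_{X|\mathsf O}\,\Big\|\,\prod_iP_{g_i(\mathsf O)}\Big)\le\mathbb E\Delta=O(\kappa n).\tag{7}$$

### B. The Output Looks Uniform

**Lemma 2.** $\sum_j\mathbb E\big|\mathbb E[e^{-2\alpha A_jZ_j}\mid\mathsf O]-1\big|=O(\kappa^{1/4}n)$.

*Proof.* Let $\mu'$ be $\mu$ conditioned on $\Delta\le\kappa\sqrt n$, so that $D(\mu'\|\nu)\le2\kappa\sqrt n$. Let $p_\theta$ and $p'_\theta$ be the output laws under $\mu$ and $\mu'$ after each $Z_j$ has flipped at rate one for time $\theta$. A superscript $(j)$ denotes the image of a law under the $j$th flip. Direct differentiation gives
$$-\frac d{d\theta}D(p'_\theta\|\text{uniform})=\sum_jD\big(p'_\theta\,\|\,p_\theta'^{(j)}\big).$$
The right side is therefore at most $2\sqrt\kappa\,n$ at some $\theta\le\sqrt{\kappa/n}$. By Pinsker and Cauchy–Schwarz, $\sum_j\|p'_\theta-p_\theta'^{(j)}\|_1\le2\kappa^{1/4}n$.

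Next, $\|p'_\theta-p_\theta\|_1\le2\kappa$. Given $X$, the product laws at times $0$ and $\theta$ have divergence $O(n\theta^2)$, so $\|p_\theta-p_0\|_1=O(\sqrt\kappa)$. Finally, the $j$th term of the lemma is $\|p_0-p_0^{(j)}\|_1$, because $W_a(-z)/W_a(z)=e^{-2\alpha az}$. ∎

### C. The Decoder Is Local

A *$\delta$-approximation* is a family of letter-valued functions $G_i^x(z)$ with
$$\sum_i\mathbb P[G_i^X(Z)\ne g_i(\mathsf O)]\le\delta k.$$
Let $S_i^x$ be the set of coordinates on which $G_i^x$ depends.

**Lemma 3.** For every $\delta>0$ there is $B_\delta$ such that, for small enough $\kappa$, some $\delta$-approximation has the following property. For every $x$, each $S_i^x$ has at most $B_\delta$ elements, and each coordinate lies in at most $B_\delta$ of these sets.

*Proof.* Let $Z,Z'$ be exchangeable given $X$. Suppose $\mathbb P[Z'=z'\mid x,z]\le T(z,z')$, where $T$ is symmetric with row sums at most $e^\beta$. We claim that
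$$\mathbb E\,d_H\big(g(U,Z),g(U,Z')\big)=O(\beta+\kappa n).\tag{8}$$
Let $\mathcal G$ be the event that $\Delta\le\kappa\sqrt n$ at both outputs. On $\mathcal G$, the probability of $(x,u,z,z')$ is at most
$$e^{\kappa\sqrt n}\,T(z,z')\sqrt{\nu(x,u,z)\,\nu(x,u,z')}.$$
Distinct laws $P_\ell$ have Bhattacharyya coefficient at most $e^{-c_0}$ for some $c_0>0$. Summing first over $x$ gives
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,e^{c_0d_H(g(U,Z),g(U,Z'))}\big]\le e^{\kappa\sqrt n+\beta}.$$
Since $\mathbb P[\mathcal G^c]\le2\kappa$, (8) follows.

Let $\mathrm{NS}_\theta(f)$ be the probability that $f$ changes when each coordinate is independently resampled with probability $\theta$. Take $T=\theta^{d_H(z,z')}$ in (8). For $\kappa\le\theta$, the average over $(X,i)$ of $\mathrm{NS}_\theta(g_i(U,\cdot))$ under $W_X$ is $O(\theta)$.

We use the following weak form of Bourgain's theorem [18]; explicit bounds are in [19].

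> For all $\delta,K>0$ and all sufficiently small $\theta$ there is $J$ such that every Boolean function on a uniform cube with $\mathrm{NS}_\theta\le K\theta$ agrees, with probability at least $1-\delta$, with a function of $J$ coordinates. The bounds on $\theta$ and $J$ are effective and independent of the dimension.

The same holds for $W_x$, whose marginals are bounded away from 0 and 1. To see this, generate each coordinate by comparing a string of fair bits with a dyadic approximation of its bias. The $h$th bit is pivotal with probability at most $2^{1-h}$. Resampling bits at rate $\theta$ therefore resamples that coordinate at rate $O(\theta)$. By the Fourier expansion, noise sensitivity increases with each coordinate's rate. Apply the theorem to the bits and refine the approximation. The best predictor from $J$ of the strings depends only on the corresponding coordinates.

Markov's inequality and this theorem, applied to the indicator of each letter, give a $(\delta/2)$-approximation with sets of size at most some $J$.

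For given $x$, at most $Jk/J'$ coordinates lie in more than $J'$ sets. Let $Z'$ resample these coordinates. Apply (8) with $T=\mathbf 1\{d_H\le Jk/J'\}$. For large $J'$ and small $\kappa$, the mean number of changed letters is at most $\delta k/2$. By averaging, we can fix the resampled values for each $x$, which removes these coordinates from all the sets. ∎

### D. Comparison of Two Source Sequences

Let $\mathcal I\subset[k]$ be a random set independent of $(X,\mathsf O)$. Let $X'$ be a conditionally independent copy of $X$ given $(\mathcal I,X_{\mathcal I^c},\mathsf O)$. The conditional law of $Z$ given $(\mathcal I,x,x')$ is proportional to $\mu(x,o)\mu(x',o)/\mu(x_{\mathcal I^c},o)$. Therefore:

**(F)** Flipping one coordinate of $Z$ changes this conditional probability by a factor of at most $e^{18\alpha}$.

Let $G_i$, $i\in\mathcal I$, be functions of $z_{S_i}$ chosen according to $(\mathcal I,X)$. Primes denote the same objects for $X'$. Put
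$$\mathcal E=\kappa n+\mathbb E\,\#\{i\in\mathcal I:G_i(Z)\ne g_i(\mathsf O)\}.$$

**Lemma 4.** The following hold with constants independent of the sizes of the sets $S_i$.

(a) Given $(\mathcal I,X,Z)$, the law of $X'_{\mathcal I}$ has mean divergence $O(\mathcal E)$ from $\prod_{i\in\mathcal I}P_{G_i(Z)}$.

(b) Given $(\mathcal I,X,X')$, the law of $Z$ has mean divergence $O(\mathcal E)$ from
$$\mathsf R(z)\propto W_X(z)\prod_{i\in\mathcal I}P_{G_i(z)}(X_i').$$

(c) Let $\mathcal J\subset[n]$ be determined by $(\mathcal I,X,X')$ and meet each $S_i$ and each $S_i'$ at most once. Then the mean number of $j\in\mathcal J$ that violate
$$2LA_j+\sum_{i\in\mathcal I}\partial_j\Lambda(X_i',G_i(Z))=2LA_j'+\sum_{i\in\mathcal I}\partial_j\Lambda(X_i,G_i'(Z))\tag{9}$$
is $O(\mathcal E)$.

*Proof.* Part (a) follows from (7) and the chain rule, since replacing $g_i$ by $G_i$ costs $O(1)$ per disagreement. The chain rule in the other order turns (a) into (b).

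For (c), condition also on $Z_{\mathcal J^c}$. Then $\mathsf R$ is a product on $\mathcal J$, and its log-odds at $j$ are $\lambda$ times the left side of (9). By (b), the marginal divergences have mean sum $O(\mathcal E)$. By exchangeability of $X$ and $X'$, the same holds for the right side. The true log-odds are bounded by (F), and both sides of (9) are integers. So each violation makes one of the two marginal divergences $\Omega(1)$. ∎

We also need a consequence of the variational formula for divergence. If $T_i\in[0,1]$ are independent under $\mathsf R$, then for any law $\mathsf P$,
$$\tfrac12\,\mathbb E_{\mathsf R}\sum_iT_i\le\mathbb E_{\mathsf P}\sum_iT_i+D(\mathsf P\|\mathsf R).\tag{10}$$

### E. The Decoder Is Wired

A letter-valued function of $z$ is *wired* if its frame is constant and each port value $b_p$ is either constant or equal to $\varsigma z_j$ for some $j$ and some sign $\varsigma$. In the second case the port is *attached* to $j$.

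**Lemma 5.** For every $\delta>0$ and small enough $\kappa$, there is a wired $\delta$-approximation.

*Proof.* Apply Lemma 3 twice. The first application gives a $(\delta/4)$-approximation $\bar G$ with sets $\bar S_i$ and bound $\bar B$. The second gives a $\delta'$-approximation $G$ with sets $S_i$ and bound $B'$, where $\delta'\le\frac12$ will be chosen in terms of $\delta$ and $\bar B$.

For fixed $(x,i)$ and $y\in\mathbb Z_q$, define
$$F_{j,y}(z)=\partial_j\big[\Lambda(x_i,G_i^x(z))-\Lambda(y,G_i^x(z))\big],\qquad v_i(x)=\max_{j,y}\ \min_{|f|\le12L}W_x[F_{j,y}\ne f].$$
Let $(j_i,y_i)$ attain the maximum. If $v_i>0$, then $j_i\in S_i$. We first show that
$$\sum_i\mathbb Ev_i(X)=O(\delta'k),\tag{11}$$
with a constant independent of $B'$.

Let $\mathcal I$ contain each index independently with probability $\theta=\delta'/B'^2$, and assume $\kappa\le\delta'\theta$. Call $i\in\mathcal I$ *isolated* for $X$ if $S_i$ meets no other set indexed by $\mathcal I$. Given $X$ and $i\in\mathcal I$, this fails with probability at most $\delta'$. In Lemma 4, use $G_i$ at isolated indices and a constant at the others. Then $\mathcal E=O(\delta'\theta k)$.

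Let $\mathcal I_1$ be the set of indices isolated for $X$ with $v_i>0$. Let $\mathcal J$ consist of the $j_i$ for which $i\in\mathcal I_1$ is also isolated for $X'$ and $j_i\in S_i'$. This set qualifies for Lemma 4(c). Put $f_i=2L(A_{j_i}-A'_{j_i})$ for these indices, and $f_i=0$ for the rest of $\mathcal I_1$.

Both $G_i$ and $G_i'$ approximate $g_i$. By (F), they agree at both $Z$ and $Z^{(j_i)}$, except for a mean number $O(\delta'\theta k)$ of indices in $\mathcal I$. Suppose they agree there, and $i$ is isolated for both sequences. If $j_i\in S_i'$, then (9) reads $F_{j_i,X_i'}(Z)=f_i$. If $j_i\notin S_i'$, then $F_{j_i,X_i'}(Z)=0=f_i$. Hence
$$\mathbb E\,\#\{i\in\mathcal I_1:F_{j_i,X_i'}(Z)\ne f_i\}=O(\delta'\theta k).$$

Under $\mathsf R$, the isolated blocks $Z_{S_i}$ are independent, and each has density $\Omega(1)$ with respect to its law under $W_X$. So (10) and Lemma 4(b) give
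$$\mathbb E\sum_{i\in\mathcal I_1}v_i\mathbf 1\{X_i'=y_i\}=O(\delta'\theta k).$$
A second use of (10), now with Lemma 4(a), removes the indicator. Since $\mathbb E\sum_{\mathcal I_1}v_i\ge\theta(1-\delta')\sum_i\mathbb Ev_i$, we obtain (11).

Fix $(x,i)$, and let $f_{j,y}$ be the minimizing constants. Call $z$ *good* if $F_{j,y}=f_{j,y}$, for all $j\in\bar S_i$ and all $y$, on the whole subcube obtained by varying $z_{\bar S_i}$. The probability that $z$ is not good is at most $e^{O(\bar B)}v_i$.

Consider an edge of a good subcube in direction $j$, on which $G_i$ takes the values $\ell^+$ and $\ell^-$. As a function of $y$,
$$\Lambda(y,\ell^+)-\Lambda(y,\ell^-)=\text{const}-f_{j,y},$$
which has oscillation at most $24L$. Different frames would give oscillation at least $4mL$ by (P2). So the frame is constant on the subcube. Since $\varphi_\tau$ is onto, $b^+-b^-$ depends only on $j$. Each $b_p$ is thus affine and $\pm1$-valued on the subcube, so it is constant or equal to $\pm z_j$.

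Finally, freeze the coordinates outside $\bar S_i$ at an independent sample from $W_x$. If the sample is good, the restriction of $G_i$ is wired; otherwise use a constant. Compare the restriction with $g_i$ through $\bar G_i$, which ignores the frozen coordinates. The average error is at most $\delta'+2(\delta/4)+e^{O(\bar B)}\delta'$, which is below $\delta$ for small $\delta'$. Fix the samples by averaging. ∎

### F. Extracting a Placement

Take a wired $\delta$-approximation with $\kappa\le\delta^2$, and apply Lemma 4 with $\mathcal I=[k]$. Then $\mathcal E=O(\delta n)$ and $|S_i|\le m$. By (F), the functions $G_i$ and $G_i'$ are identical except for a mean number $O(\delta n)$ of indices.

Only $O(\sqrt\delta\,n)$ coordinates lie in more than $\delta^{-1/2}$ of the sets $S_i,S_i'$. Greedy coloring divides the others into $O(\delta^{-1/2})$ sets that qualify for Lemma 4(c). So (9) fails at a mean number $O(\sqrt\delta\,n)$ of coordinates.

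Using the wiring of $X'$, define
$$\Phi_j(x)=\sum_{(i,p,\varsigma)\text{ attached to }j}\varsigma\,\varphi_{\tau_i,p}(x_i),\qquad H(z)=\sum_iH_{t_i}(b_i(z)),\qquad \beta_j=A_j'-\Phi_j(X').$$
Then $\sum_i\partial_j\Lambda(x_i,G_i'(z))=2L\Phi_j(x)-\partial_jH(z)$, and (9) gives
$$\sum_j\mathbb P[A_j\ne\beta_j+\Phi_j(X)]=O(\sqrt\delta\,n).\tag{12}$$

Given $(X',Z)$, let $\tilde X\sim\prod_iP_{G_i'(Z)}$. Fix a small $\zeta>0$ depending only on the tile system. Call $j$ *typical* if:

- the conditional laws of $A_j$ and $\beta_j+\Phi_j(\tilde X)$ are within $\zeta$ in total variation; and
- $|\mathbb E[e^{-2\alpha A_jZ_j}\mid X',Z]-1|\le\zeta$.

By Lemma 4(a), with the roles exchanged, the law of $X$ has mean divergence $O(\delta n)$ from that of $\tilde X$. Each index $i$ enters at most $m$ of the $\Phi_j$. By the chain rule and convexity, the divergences of the corresponding marginals sum to at most $m$ times the full divergence. Also, conditioning $X$ on $(X',Z)$ is the same as conditioning it on $\mathsf O$. Pinsker's inequality, (12) and Lemma 2 now show that the mean number of atypical coordinates is $O(\sqrt\delta\,n)$.

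Let $j$ be typical, with $r_j$ attached ports. Any four features take each pattern with probability $\Omega(1)$, given the other features. If $r_j\ge4$, the variable $\beta_j+\Phi_j(\tilde X)$ would therefore leave $\{\pm1,\pm3\}$ with probability $\Omega(1)$. For small $\zeta$ we conclude that $r_j\le3$, and likewise that all its values lie in $\{\pm1,\pm3\}$. As in (4),
$$\mathbb E\,e^{-2\alpha Z_j(\beta_j+\Phi_j(\tilde X))}=\exp\big(-\lambda Z_j(2L\beta_j+\partial_jH(Z))\big).$$
The left side is $1+O(\zeta)$, so the integer $2L\beta_j+\partial_jH(Z)$ is zero. Since $|\partial_jH|<2L$, we get $\beta_j=0$ and $\partial_jH(Z)=0$. It follows that $r_j$ is odd.

Call $j$ *balanced* if $r_j\in\{1,3\}$, $\beta_j=0$ and $\partial_jH\equiv0$. This depends only on $X'$. When $r_j\le3$, the function $\partial_jH$ depends on at most $3m$ coordinates. So an unbalanced coordinate is atypical with $W_{X'}$-probability $\Omega(1)$. The number $n_1$ of unbalanced coordinates thus has mean $O(\sqrt\delta\,n)$.

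At a balanced $j$, the coefficient of $z_j$ in $H$ vanishes. Links contribute less than $36m<B$ to it. The remaining terms are multiples of $B$, so
$$\sum_{\text{ports at }j}\varsigma\,\omega_cB^{1+\mathrm{mk}}=0.$$
Since $B>8$, there must be three ports with equal marks. The only relation among three numbers from $\{1,3,4\}$ is $1+3=4$. So the ports have distinct classes and a common sign $\varsigma_j$.

Form a placement on $[n]$ from the tiles $t_i$ all of whose ports are attached to balanced coordinates. There are $km=3n$ ports, and $3(n-n_1)$ of them are so attached. Hence at most $3n_1$ tiles are discarded.

Let $j$ be balanced, with its three tiles kept. The coefficient of $z_jz_{j'}$ in $H$ is $\pm(e_{12}+3e_{13}+9e_{23})$, where $e_{cc'}\in\{0,\pm1\}$ is the difference of the two link indicators. It vanishes, so every $e_{cc'}$ is zero and $j$ is sound. At most $(1+3m)n_1$ points are therefore unsound.

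Since the tile system is $\gamma$-far, all but a mean number $O(\sqrt\delta\,n/\gamma)$ of coordinates are typical, sound and unmarked. At each of these, (4) and (P1) give, for small $\zeta$,
$$\mathbb P[|A_j|=3\mid X',Z]\ge\min_\pm\Gamma(\pm2B\omega)-\zeta\ge\Gamma+\zeta.$$
The mean cost is then at least $(\Gamma+\zeta)\big(1-O(\sqrt\delta/\gamma)\big)n$, which exceeds $n\Gamma$ for small $\delta$. This contradicts the cost constraint. Choosing $\delta$, then $\kappa$, then $\eta$ and $k_0$ completes the proof. ∎

## Appendix B: Proof of Lemma 1

A *rule system* has finitely many generators $g$, together with their formal inverses, and finitely many colors. Each $g$ has a set $E_g$ of allowed color pairs, and $E_{g^{-1}}$ is its transpose. Each color $a$ has a finite set $\mathrm{Rel}(a)$ of nonempty words, to which we always add the words $gg^{-1}$.

A *configuration* is a finite colored set with a right action of the free group. A vertex $v$ of color $a$ is *satisfied* if $vw=v$ for all $w\in\mathrm{Rel}(a)$, and the colors of $(v,vg)$ lie in $E_g$ for all $g$. The rule system is *solvable* if some nonempty configuration has only satisfied vertices. It is *$\gamma$-far* if at least a fraction $\gamma$ of every configuration is unsatisfied.

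### A. From Rules to Tiles

A *position* is a triple $(w,h,\iota)$, where $w$ is one of the listed words, $h$ is a cyclic index of a letter of $w$, and $\iota\in\{0,1\}$. Its *direction* is $w_h$ if $\iota=0$ and $w_h^{-1}$ if $\iota=1$. A *side* is a pair $\{(w,h,0),(w,h,1)\}$. A *corner* is a pair $\{(w,h,1),(w,h+1,0)\}$.

The nonzero marks encode pairs (position, color). The nonblank tiles are all nonempty sets of marks, with distinct positions, of the following kinds. They are padded with blank ports to a common size.

- *Class 1 (vertices).* All marks have one color $a$. The positions form a union of corners and include $(w,1,0)$ for every $w\in\mathrm{Rel}(a)$.
- *Class 2 (edges).* The positions form a union of sides. For some $g$ and $(a,a')\in E_g$, every mark has direction $g$ and color $a$, or direction $g^{-1}$ and color $a'$.
- *Class 3 (faces).* The positions are all those of one word.

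The $\{1,2\}$-links join marks of equal direction. The $\{1,3\}$-links are the corners, and the $\{2,3\}$-links are the sides.

Suppose a nonempty configuration is satisfied. Create a point $(v,w,h,\iota)$ for each vertex $v$ and each position of each word required at $v$. It *sits at* $vw_1\cdots w_{h-1+\iota}$ and takes the color of that vertex. Group the points in three ways: by the vertex $u$ where they sit; by the edge $\{(u,g),(ug,g^{-1})\}$, where $g$ is their direction; and by $(v,w)$. A position and the vertex where it sits determine $v$, so positions within each group are distinct. The groups are tiles of classes 1, 2 and 3, and their links agree. Padding as in Section II-C gives a perfect placement.

Conversely, take a placement with $n_1$ unsound points. Let $\mathcal V$ be its set of nonblank class-1 copies, with their colors. Define $ug=u'$ if some class-2 copy has the same direction-$g$ points as $u$ and the same direction-$g^{-1}$ points as $u'$. These point sets are nonempty, and copies of a class are disjoint. So $g$ is a partial bijection with inverse $g^{-1}$. Extend each generator to a permutation of $\mathcal V$.

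Suppose all copies within a suitable constant distance of $u$, in the intersection graph of copies, have only sound points. The $\{1,2\}$-links then show that each $ug$ is defined by an edge copy, so its color is allowed. For a word $w$ required at $u$, follow the face through the point $(w,1,0)$ of $u$. Each side advances the vertex by the next letter of $w$, and each corner stays at the same vertex. The face closes, so $uw=u$.

The intersection graph has degree at most $2m$, so only $O(n_1)$ vertices are unsatisfied. If the rule system is $\gamma$-far, then $|\mathcal V|=O(n_1/\gamma)$. At most $n_1+m|\mathcal V|$ points are marked, so the tile system is $\Omega(\gamma)$-far.

### B. Proof of Part 1

Gurevich and Koryakov [15] proved that no algorithm separates the Wang tile sets that admit a doubly periodic tiling from those that admit no tiling of the plane. Take the Wang tiles as colors, use two generators for the matching rules, and require their commutator at every color.

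A periodic tiling gives a satisfied torus. If there is no tiling, then by compactness some finite square cannot be tiled. Every vertex of a configuration is then within bounded distance of an unsatisfied one. So the rule system is $\gamma$-far for some $\gamma>0$.

### C. Proof of Part 2

We use [16, Theorems 7.3 and 7.4] together with [17, Theorem 1.1], in the following form.

> From a Turing machine one can compute a finite subset $K$ of a finitely generated free group, a family $\mathcal A$ of subsets of $K$, and a rational $\gamma>0$ with these properties. If the machine halts, some action on a nonempty finite set has $\mathrm{Stab}(v)\cap K\in\mathcal A$ for all $v$. Otherwise, in every finite action this fails for at least a fraction $\gamma$ of the points.

Here $K$ collects the words in all challenges of their subgroup test, and $\mathcal A$ consists of the patterns that pass every challenge.

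Let $\mathbb B$ be a ball of radius $r$ about the identity that contains $K$. The colors are the maps $a:\mathbb B\to[|\mathbb B|]$ for which $K_a=\{w\in K:a(w)=a(1)\}$ lies in $\mathcal A$. Require the nontrivial words of $K_a$ at color $a$. Put $(a,a')\in E_g$ if $a'(w)=a(gw)$ whenever $w,gw\in\mathbb B$.

If the machine halts, greedily label the points of the action by $f(v)\in[|\mathbb B|]$, so that distinct points within distance $r$ get distinct labels. The colors $a_v(w)=f(vw)$ satisfy all rules.

Conversely, suppose all vertices within distance $r$ of $v$ are satisfied. Then $a_v(w)=a_{vw}(1)$ for $w\in\mathbb B$, so $\mathrm{Stab}(v)\cap K\subset K_{a_v}$. The required words give the reverse inclusion, so $v$ passes the test. For a machine that does not halt, the rule system is therefore $(\gamma/|\mathbb B|)$-far. ∎
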